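# A Short Proof of the Tracking Bound for Prediction-Correction Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction Model Predictive Control follows a stationary point of the receding horizon problem with one tangent step and a few Newton steps per control interval. Paternain, Morari and Ribeiro showed that an initial accuracy of $\eta$ times the radius of the quadratic convergence region is maintained by $\log_2(1+\log_2(1/\eta))$ Newton steps, a count that must be rounded up. The result concerns a continuous branch of stationary points along which the Hessian of the Lagrangian is uniformly nonsingular. It requires Lipschitz second derivatives, a bounded mixed derivative, and an explicit smallness condition on $\eta$ and the state increments. We give a short, self-contained proof under the same assumptions, with slightly better constants. The analysis of the prediction reduces to one triangle inequality: the predicted and the exact displacement have the same state component, and the Jacobian at the previous solution nearly annihilates both.

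## I. Introduction

Model Predictive Control (MPC) computes each input from an optimization problem parametrized by the measured state. When computing time is scarce, it is natural to update the previous solution by a tangent prediction followed by Newton corrections, as in numerical continuation [2], [3]. For time-varying strongly convex problems this scheme was analyzed by Simonetto, Mokhtari, Koppel, Leus and Ribeiro [4]. Paternain, Morari and Ribeiro [1] treat nonlinear MPC. Their main result [1, Theorem 2] gives an explicit number of corrections that keeps every predicted point in the quadratic convergence region of Newton's method.

Most of the work in that result goes into the prediction. The proof introduces an auxiliary prediction started from the exact solution. It shows that the derivative of the solution map is Lipschitz [1, Lemma 1], integrates this estimate to bound the auxiliary error [1, Proposition 1], and then compares the two predictions [1, Proposition 2]. The first and last steps each require a perturbation estimate for the product of an inverse Hessian and a mixed derivative. The argument descends from [4], where the prediction is treated as an Euler step and its truncation error is bounded through third derivatives.

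A more direct approach uses the Taylor remainder of the optimality conditions. This idea is classical in continuation [3, Chapter 5]. The closest argument to ours that we know is that of Liao-McPherson, Nicotra and Kolmanovsky [5, Theorem 2]. They combine one expansion about the current iterate with the Lipschitz continuity of the solution map. Their predictor includes a Newton term, and their estimates hold on unspecified neighborhoods. A bound for the purely tangent predictor, with unspecified constants, is stated in [6]. Related bounds for strongly convex problems appear in [7]. Working with the Hessian at the iterate and its uniform lower bound, however, does not cover the range of state increments allowed in [1] (Remark 2).

In this work we keep the two ingredients of [5], but apply the Jacobian *at the previous exact solution* to the difference between the predicted and the exact displacement. After recalling the problem (Section II), we describe the algorithm and the assumptions of [1] (Section III). These are bounded state increments, a continuous and uniformly nondegenerate solution branch, a bounded mixed derivative, and Lipschitz second derivatives. Under them, (i) a single chain of inequalities replaces the three steps above (Proposition 1), and (ii) the usual Newton estimate then gives the tracking theorem, for small enough increments and an accurate enough initial point (Theorem 1). Beyond elementary calculus, the proof uses only the implicit function theorem. The appendix verifies three textbook estimates and shows by an example that the count printed in [1] has to be rounded up.

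## II. Model Predictive Control

Consider the system $x(k+1)=f(x(k),u(k))$ with state $x(k)\in\mathbb R^n$ and input $u(k)\in\mathbb R^p$. For a horizon $H$, a stage cost $\ell$ and a terminal cost $\ell_H$, the problem posed at the state $x$ is

$$
\min_{\bar x,\bar u}\ \sum_{i=1}^{H}\ell(\bar x_i,\bar u_i)+\ell_H(\bar x_{H+1})
\quad\text{s.t.}\quad \bar x_1=x,\quad \bar x_{i+1}=f(\bar x_i,\bar u_i),\ \ 1\le i\le H. \tag{1}
$$

Let $z=(\bar x,\bar u,\lambda)\in\mathbb R^d$ collect the primal variables and the multipliers, and let $\mathcal L(x,z)$ be the Lagrangian. The stationary points of (1) are the zeros of

$$
F(x,z):=\nabla_z\mathcal L(x,z).
$$

We write $F_x$ and $F_z$ for the partial Jacobians of $F$, and $D=[F_x,\ F_z]$ for the full Jacobian. Thus $F_z$ is the Hessian of the Lagrangian in $z$. Vector norms are Euclidean and matrix norms are the induced ones. The analysis uses no property of $F$ other than those assumed in the next section.

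## III. The Prediction-Correction Scheme

At time $k$ the controller holds an approximate stationary point $z_k$. It applies the component $\bar u_1$ of $z_k$ to the plant and measures $x(k+1)$. With $\Delta x_k:=x(k+1)-x(k)$, the prediction step is

$$
z_{k+1}^0=z_k-F_z(x(k),z_k)^{-1}F_x(x(k),z_k)\,\Delta x_k. \tag{2}
$$

It is followed by the correction steps

$$
z_{k+1}^{j+1}=z_{k+1}^{j}-F_z(x(k+1),z_{k+1}^j)^{-1}F(x(k+1),z_{k+1}^j), \tag{3}
$$

and $z_{k+1}$ is the last iterate computed. The hypotheses below correspond to Assumptions 4–6 of [1]. The constants $B$, $m$, $C$, $L$ and the sampling time $T_s$ are positive.

**Assumption 1.** Every step of the closed loop satisfies $\|\Delta x_k\|\le BT_s$.

**Assumption 2.** The tracked solution $z^\star:\mathbb R^n\to\mathbb R^d$ is continuous, and for all $x\in\mathbb R^n$ and $w\in\mathbb R^d$,

$$
F(x,z^\star(x))=0,\qquad \|F_z(x,z^\star(x))\,w\|\ge 2m\|w\|.
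$$

**Assumption 3.** The map $F$ is differentiable, $\|F_x\|\le C$ everywhere, and $D$ is $L$-Lipschitz on $\mathbb R^n\times\mathbb R^d$.

In [1] the eigenvalues of the symmetric matrix $F_z(x,z^\star(x))$ are required to exceed $2m$ in modulus, which implies the inequality in Assumption 2. The continuity of $z^\star$ is implicit there, since the proofs differentiate $z^\star$ and integrate its derivative along segments. It excludes jumps from one stationary point to another.

We write $z_k^\star:=z^\star(x(k))$. As in [1], the closed ball of radius $m/L$ about $z_k^\star$ is called the quadratic convergence region.

## IV. Computational Complexity of the Scheme

We first record three standard consequences of the assumptions. For estimates of this kind see, e.g., [8].

**Lemma 1.** *Let Assumptions 2 and 3 hold.*

*(a) For all $y,v\in\mathbb R^{n+d}$, $\ \|F(y+v)-F(y)-D(y)v\|\le \frac L2\|v\|^2$.*

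*(b) If $\|z-z^\star(x)\|\le m/L$, then $F_z(x,z)$ is invertible and $\|F_z(x,z)^{-1}\|\le 1/m$.*

*(c) The map $z^\star$ is Lipschitz with constant $C/(2m)$.*

*Proof.* See Appendix A. ∎

Define the normalized state increment $h$ and two constants by

$$
h:=\frac{L}{m}BT_s,\qquad
\gamma_1:=\frac14\Big(1+\frac{C^2}{4m^2}\Big),\qquad
\gamma_2:=\frac12\Big(1+\frac{C^2}{m^2}\Big)^{1/2}. \tag{4}
$$

The next proposition is the entire analysis of the prediction step.

**Proposition 1.** *Let Assumptions 1–3 hold and suppose that $e:=\|z_k-z_k^\star\|\le m/L$. Then the prediction (2) is well defined and*

$$
\|z_{k+1}^0-z_{k+1}^\star\|\le(1+\gamma_2h)\,e+\gamma_1h^2\,\frac mL. \tag{5}
$$

*Proof.* The step is well defined by Lemma 1(b). Consider the points $y=(x(k),z_k)$ and $y^\star=(x(k),z_k^\star)$, and their displacements

$$
v=(\Delta x_k,\ z_{k+1}^0-z_k),\qquad v^\star=(\Delta x_k,\ z_{k+1}^\star-z_k^\star).
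$$

Equation (2) says that $D(y)v=0$. Since $\|D(y^\star)-D(y)\|\le Le$, we get $\|D(y^\star)v\|\le Le\|v\|$. Next, $F$ vanishes at both $y^\star$ and $y^\star+v^\star$, so Lemma 1(a) gives $\|D(y^\star)v^\star\|\le\frac L2\|v^\star\|^2$. The state component of $v-v^\star$ is zero, so only the block $F_z(y^\star)$ of $D(y^\star)$ acts on it. By Assumption 2,

$$
2m\|v-v^\star\|\ \le\ \|D(y^\star)(v-v^\star)\|\ \le\ Le\|v\|+\frac L2\|v^\star\|^2. \tag{6}
$$

By Lemma 1(b) and (c), the second components of $v$ and $v^\star$ have norms at most $\frac CmBT_s$ and $\frac C{2m}BT_s$, respectively. Hence $\|v\|\le2\gamma_2BT_s$ and $\|v^\star\|^2\le4\gamma_1B^2T_s^2$, and (6) becomes

$$
\|v-v^\star\|\le\gamma_2h\,e+\gamma_1h^2\,\frac mL .
$$

This proves (5), because $z_{k+1}^0-z_{k+1}^\star$ is the sum of $z_k-z_k^\star$ and the second component of $v-v^\star$. ∎

The two terms on the right of (6) account for the two sources of error. The first comes from evaluating the Jacobian at an inexact point, and the second from the nonlinearity of $F$. It remains to combine (5) with the classical estimate for a Newton step.

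**Theorem 1.** *Let Assumptions 1–3 hold with $\gamma_1h^2<1$, and let*

$$
0<\eta\le\bar\eta:=\frac{1-\gamma_1h^2}{1+\gamma_2h}. \tag{7}
$$

*Suppose that $\|z_0-z_0^\star\|\le\eta m/L$ and that each prediction (2) is followed by at least*

$$
N=\Big\lceil\log_2\Big(1+\log_2\frac1\eta\Big)\Big\rceil \tag{8}
$$

*corrections (3). Then all steps are well defined, every predicted point lies in the quadratic convergence region, and $\|z_k-z_k^\star\|\le\eta m/L$ for all $k\ge0$.*

*Proof.* We argue by induction on $k$. Suppose that $\|z_k-z_k^\star\|\le\eta m/L$, and set $r_j=\frac Lm\|z_{k+1}^j-z_{k+1}^\star\|$. Since $\eta\le1$, Proposition 1 and (7) give

$$
r_0\le(1+\gamma_2h)\eta+\gamma_1h^2\le1 .
$$

Now fix the state $x(k+1)$ and omit it, along with the subscript $k+1$. If $r_j\le1$, the step (3) is well defined by Lemma 1(b). Because $F(z^\star)=0$, it can be written as

$$
F_z(z^j)(z^{j+1}-z^\star)=F(z^\star)-F(z^j)-F_z(z^j)(z^\star-z^j).
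$$

Lemma 1(a) and (b) then give $r_{j+1}\le r_j^2/2$. Therefore $r_j\le2^{1-2^j}$ for all $j$, and this is at most $\eta$ when $j\ge N$. ∎

The input applied to the plant is a subvector of $z_k$, so its error is also at most $\eta m/L$. This is the consequence used in the stability analysis of [1]. The count (8) equals one when $1/2\le\eta<1$, which leads to the counterpart of [1, Corollary 1].

**Corollary 1.** *Let Assumptions 1–3 hold and suppose that*

$$
BT_s\le\frac mL\,\frac{\sqrt{\gamma_2^2+8\gamma_1}-\gamma_2}{4\gamma_1}.
$$

*Then $\bar\eta\ge1/2$. If $\|z_0-z_0^\star\|\le\eta m/L$ for some $\eta\in[1/2,\bar\eta]$, the conclusions of Theorem 1 hold with one correction per control interval.*

*Proof.* The hypothesis is equivalent to $2\gamma_1h^2+\gamma_2h\le1$, that is, to $\bar\eta\ge1/2$. Now apply Theorem 1. ∎

We close the section by comparing the statement and the proof with earlier ones.

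**Remark 1 (Theorem 2 of [1]).** That theorem uses the constants

$$
\delta_1=\frac14\Big(1+\frac C{2m}\Big)\Big(1+\frac{C^2}{4m^2}\Big)^{1/2},\qquad
\delta_2=\frac12\Big(1+\frac Cm\Big).
$$

It assumes $\delta_1h^2<1$, and its admissible accuracies are those up to $\eta_0:=(1-\delta_1h^2)/(1+\delta_2h)$. Since $\sqrt{1+t^2}<1+t$ for $t>0$, we have $\gamma_1<\delta_1$ and $\gamma_2<\delta_2$. Hence $\gamma_1h^2<1$ and $\eta_0<\bar\eta$, so Theorem 1 applies to every $\eta\in(0,\eta_0]$. At $\eta=\eta_0$, the count (8) is the ceiling of

$$
\log_2\Big(1+\log_2\frac{1+\delta_2h}{1-\delta_1h^2}\Big), \tag{9}
$$

which is the expression in [1].

The statement there is printed with $N$ at most (9), and its proof uses (9) as an estimate of how many corrections are needed, without rounding. Read literally, as the claim that some integer not exceeding (9) suffices, it is false (Appendix B). Theorem 1 gives the rounded statement, which is what the argument of [1] yields, on the whole range of parameters considered there.

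**Remark 2 (The choice of Jacobian).** One could instead invert the Hessian at the iterate, as in [5]. With Lemma 1(b) this gives

$$
m\|v-v^\star\|\le\|D(y)(v-v^\star)\|=\|D(y)v^\star\|\le Le\|v^\star\|+\frac L2\|v^\star\|^2 .
$$

The coefficient of $h^2$ in (5) then becomes $2\gamma_1\ge\sqrt2\,\delta_1$, and part of the range $\delta_1h^2<1$ is lost. Replacing $m$ by the sharper $2m-Le$ produces a bound that is not affine in $e$ and needs a separate comparison with $\eta_0$. Using $D(y^\star)$ in (6) avoids both difficulties.

## V. Conclusion

We proved the tracking theorem for prediction-correction MPC under the assumptions of [1], with the number of corrections rounded up and with slightly smaller constants. The prediction error follows from the single estimate (6). The proof needs no auxiliary predicted sequence, no Lipschitz estimate for the derivative of the solution map, and no bound on a difference of inverse Hessians.

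## Appendix

### A. Proof of Lemma 1

(a) The vector in question equals $\int_0^1(D(y+tv)-D(y))v\,dt$, and the integrand has norm at most $Lt\|v\|^2$.

(b) As a block of $D$, the matrix $F_z$ is $L$-Lipschitz. Therefore, for all $w$,

$$
\|F_z(x,z)w\|\ge\big(2m-L\|z-z^\star(x)\|\big)\|w\|\ge m\|w\|.
$$

(c) By the implicit function theorem, near a zero of the $C^1$ map $F$ at which $F_z$ is invertible, the zeros of $F$ form the graph of a $C^1$ function of $x$. Being continuous, $z^\star$ agrees locally with such a function. Differentiating $F(x,z^\star(x))=0$ shows that its Jacobian is $-F_z^{-1}F_x$, evaluated at $(x,z^\star(x))$. This matrix has norm at most $C/(2m)$, and the mean value inequality gives the claim. ∎

### B. The Count Must Be Rounded Up

This example only supports Remark 1 and is not used in the proof of Theorem 1. Take $n=p=H=1$, $f\equiv0$, $\ell_H\equiv0$ and

$$
\ell(x,u)=x^2-xu+u^2+u-\sin u .
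$$

With $z=(\bar x_1,\bar x_2,\bar u,\lambda_1,\lambda_2)$ and $g(u)=2u+1-\cos u$, we have

$$
F(x,z)=\big(2\bar x_1-\bar u+\lambda_1,\ \ \lambda_2,\ \ g(\bar u)-\bar x_1,\ \ \bar x_1-x,\ \ \bar x_2\big).
$$

Since $g'(u)=2+\sin u\in[1,3]$, there is a unique zero $z^\star(x)$. It is continuous in $x$ and its input component is $g^{-1}(x)$. The matrix $F_z$ is nonsingular and depends only on $g'(\bar u)\in[1,3]$. By compactness, Assumption 2 and the strict eigenvalue condition of [1] hold for some $m\in(0,1/2]$. Assumption 3 holds with $C=L=1$.

Let $x(0)=g(s)$ with $0<s<1$. All later states are zero, so Assumption 1 holds with $BT_s=g(s)$. As $s\to0$ we have $\eta_0\to1$, so we can fix $s$ with $\eta_0>1/2$. Then (9) is less than one, and the only count not exceeding it is $N=0$.

Put $\varepsilon=\eta_0m/L\le1/2$, and obtain $z_0$ from $z_0^\star$ by raising the input component from $s$ to $s+\varepsilon$. By the third and fourth components of $F$, the prediction (2) has input component

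$$
s+\varepsilon-\frac{g(s)}{g'(s+\varepsilon)} .
$$

Because $s+\varepsilon<\pi/2$, the function $g'$ is strictly increasing on $[0,s+\varepsilon]$. Hence $g(s)=\int_0^sg'<s\,g'(s+\varepsilon)$, and the predicted input exceeds $\varepsilon$. The exact input at time $1$ is $g^{-1}(0)=0$. With $N=0$ we therefore have $\|z_1-z_1^\star\|>\eta_0m/L$, although $\|z_0-z_0^\star\|=\eta_0m/L$.

## References

[1] S. Paternain, M. Morari, and A. Ribeiro, "A prediction-correction algorithm for real-time model predictive control," arXiv:1911.10051, 2019.

[2] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[3] P. Deuflhard, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*. Springer, 2004.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Transactions on Signal Processing*, vol. 64, 2016. arXiv:1509.05196.

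[5] D. Liao-McPherson, M. M. Nicotra, and I. V. Kolmanovsky, "A semismooth predictor corrector method for real-time constrained parametric optimization with applications in model predictive control," in *IEEE Conference on Decision and Control*, 2018. arXiv:1812.01634.

[6] D. Liao-McPherson, M. M. Nicotra, and I. V. Kolmanovsky, "A semismooth predictor corrector method for suboptimal model predictive control," in *European Control Conference*, 2019. arXiv:1905.02684.

[7] A. Simonetto and E. Dall'Anese, "Prediction-correction algorithms for time-varying constrained optimization," *IEEE Transactions on Signal Processing*, vol. 65, 2017. arXiv:1611.03681.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
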